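# On $f$-Divergences and the Comparison of Channels: Integral Representations, Local Behavior, and Tensorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $f$-divergence orders channels: $W$ dominates $V$ if any two input distributions are at least as far apart at the output of $W$ as at the output of $V$. Relative entropy gives the less noisy order, and so does every non-affine operator convex $f$. This paper studies all such orders, for finite channels with positive entries, in three parts. The first shows that if $f$ behaves like a multiple of $|x-1|^k$ near 1, then its order implies that of $g$ exactly when $D_g$ is an integral of $D_f$ along mixtures. In particular, only operator convex functions give the less noisy order. The second part is a dichotomy for every non-affine convex $f$: the order determines the divergence, up to scaling and exchange of arguments, or it is decided by arbitrarily close inputs. Among locally quadratic divergences, only the less noisy order fails to determine its divergence. The third part shows that, among the same divergences, the only orders preserved by products of channels are the less noisy order and the orders of the Rényi divergences with $\alpha>2$. It also shows that Shannon's mutual information is, up to scaling, the only locally quadratic $f$-information with $f(0)<\infty$ whose more capable order is preserved by products.

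## I. Introduction

Körner and Marton [10] introduced two comparisons of channels that are weaker than degradation. A channel $W$ is *less noisy* than $V$ if $D(PW\|QW)\ge D(PV\|QV)$ for all input distributions $P,Q$. It is *more capable* than $V$ if its mutual information is at least that of $V$ for every input distribution. Both definitions make sense for any $f$-divergence. The first becomes the preorder (briefly, order)
$$W\succeq_f V\quad\Longleftrightarrow\quad D_f(PW\|QW)\ge D_f(PV\|QV)\ \text{ for all }P,Q. \tag{1}$$

The closest earlier results are the following.

1. Relative entropy and the $\chi^2$ divergence have the same contraction coefficient for every channel [1], as do all non-affine operator convex $f$ [4]. This concerns comparison with an erasure channel [17].
2. For arbitrary pairs of channels, the $\chi^2$ divergence gives the less noisy order (Makur and Polyanskiy [12]), and so does every non-affine operator convex $f$ (Makur and Zheng [13]).
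3. These equivalences combine two tools. Local behavior leads from $D_f$ to $\chi^2$, and an integral representation leads back. Sason [18] studied both subjects for general $f$-divergences, and Nishiyama and Sason [16] developed the integral relation between relative entropy and $\chi^2$.
4. The two orders of Körner and Marton are preserved by products of channels (see [17], [19]). Rényi and quantum versions of these orders are studied in [9].
5. Divergences satisfying an exact formula for product distributions are characterized in [5] and [14]. Classical characterizations of Shannon's measures are surveyed in [6].

The equivalences and product properties in Items 1–4 are sufficient conditions. They leave open whether other divergences share an order, whether an implication between orders can hold without an integral representation, and which orders are preserved by products. To our knowledge, these questions have not been answered.

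Section III shows that the two tools in Item 3 account for every implication. If $f$ behaves like a power near 1, then $\succeq_f$ implies $\succeq_g$ if and only if $D_g$ has an integral representation in terms of $D_f$ (Theorem 1). The converse of the theorem of Makur and Zheng follows, with no smoothness assumption.

Section IV proves a rigidity theorem for every non-affine convex $f$ (Theorem 2). Unless (1) can be checked on arbitrarily close inputs, the order determines $D_f$ up to scaling and exchange of arguments. For $f$ behaving like a power near 1, Theorem 3 lists the exceptions. In the locally quadratic case, Item 2 is the only coincidence.

Section V treats products of channels. Under a regularity condition satisfied by every $f$-divergence listed in [18], the orders preserved by products form a single chain indexed by $\alpha\in[2,\infty)$, whose weakest member is the less noisy order (Theorem 4). On long blocks, this chain governs every locally quadratic divergence with finite growth exponents (Theorem 5). Theorem 6 characterizes Shannon's mutual information among locally quadratic $f$-informations with $f(0)<\infty$. Unlike the results in Item 5, Theorems 4 and 6 assume no identity between numerical values, only that a ranking is preserved.

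We work with finite channels having positive entries. The necessary conditions for implication, equality and tensorization of orders therefore remain necessary for any larger class of channels. We claim no converse for contraction coefficients, where one of the two channels is an erasure channel.

## II. Preliminaries and Notation

All alphabets are finite, and logarithms are natural. A *channel* is a stochastic matrix $W$ with strictly positive entries and rows $W_i$. Compared channels have the same input alphabet, and input distributions are arbitrary. For strictly positive distributions $P,Q$ and any $h\colon(0,\infty)\to\mathbb R$, let
$$D_h(P\|Q):=\sum_y Q(y)\,h\!\left(\frac{P(y)}{Q(y)}\right).$$
The conjugate $h^*(x):=xh(1/x)$ satisfies $D_{h^*}(P\|Q)=D_h(Q\|P)$.

Adding an affine function to $h$ changes $D_h$ by a constant and affects no comparison. We therefore work in the space $\mathcal E$ of functions on $(0,\infty)$ **modulo affine functions**. Thus $f\ne0$ means that $f$ is not affine. When the numerical value of an $f$-divergence matters, we take $f(1)=0$.

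A *test* is a functional $h\mapsto\sum_x m(x)h(x)$, where $m$ has finite support and $\sum_x m(x)=\sum_x x\,m(x)=0$. We give $\mathcal E$ the weak topology of the tests. Pointwise convergence implies convergence in $\mathcal E$. The convex functions form a closed convex cone $\mathcal C$ with $\mathcal C\cap(-\mathcal C)=\{0\}$. For $L>1$, the test
$$\Lambda_L(h):=L\,h(1/L)+h(L)-(L+1)\,h(1)$$
is non-negative on $\mathcal C$. It vanishes at $h\in\mathcal C$ exactly when $h$ is affine on $[1/L,L]$.

**Definition 1.** For $f\in\mathcal C$ and $\varepsilon\in(0,1]$, write $W\succeq_f^\varepsilon V$ if the inequality in (1) holds whenever $\|P-Q\|_1\le2\varepsilon$. We call $f$ *local* if $\succeq_f^\varepsilon$ coincides with $\succeq_f$ for every $\varepsilon$.

**Definition 2.** For real $k\ge1$, let $\mathcal C_k$ consist of the $f\in\mathcal C$ having a representative with
$$\lim_{x\to1}\frac{f(x)}{|x-1|^k}\in(0,\infty). \tag{2}$$
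For such $f$ we use this representative, which is positive off 1. Members of $\mathcal C_2$ are *locally quadratic*. A non-zero $f\in\mathcal C$ is *regular* if it belongs to some $\mathcal C_k$ or is affine in a neighborhood of 1.

The total variation distance has $k=1$, and the $\chi^k$ divergence has exponent $k$. The generator of $E_\gamma$ with $\gamma>1$ is affine near 1.

For $t\in[0,1]$ and $x>0$, write
$$x_t:=tx+1-t.$$
We use two families of functions.

1. *Powers.* For $\alpha\in\mathbb R$, let $f_\alpha''(x)=x^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. Then $f_\alpha^*=f_{1-\alpha}$, and $f_1$ gives relative entropy. We write $\succeq_\alpha$ for $\succeq_{f_\alpha}$. For $\alpha>0$, this is the order given by the Hellinger or Rényi divergence of order $\alpha$.
2. *Skewed $\chi^k$ divergences.* Let $\phi_{k,t}(x):=|x-1|^k x_t^{1-k}$, and let $\mathcal L_k$ be the cone of functions
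$$\int_{[0,1]}\phi_{k,t}\,\mathrm d\rho(t), \tag{3}$$
where $\rho$ is a finite positive measure. Its non-zero members belong to $\mathcal C_k$.

**Proposition 1** (Löwner–Kraus representation; see [8], [11]). *A function on $(0,\infty)$ is operator convex if and only if it belongs to $\mathcal L_2$, modulo affine functions.*

The usual statement has kernel $(x-1)^2/(x+\lambda)$ and a separate quadratic term. The substitution $t=1/(1+\lambda)$ gives (3).

Identify $a=(s,t)\in S:=[0,1]^2$ with the affine map $a(r)=t+(s-t)r$ of $[0,1]$ into itself, and let $|a|:=|s-t|$. For $a\in S$ and $c>0$, define
$$T_af(x):=x_t\,f(x_s/x_t),\qquad M_cf(x):=f(cx).$$
These are continuous linear maps of $\mathcal E$ that preserve $\mathcal C$. Only two elements of $S$ have $|a|=1$, and they give $T_{(1,0)}f=f$ and $T_{(0,1)}f=f^*$.

**Proposition 2.** *Let $R_t:=tP+(1-t)Q$, and let $a=(s,t)$ and $b$ belong to $S$. Then*
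$$D_{T_af}(P\|Q)=D_f(R_s\|R_t), \tag{4}$$
$$T_aT_b=T_{a\circ b},\qquad |a\circ b|=|a|\,|b|, \tag{5}$$
$$T_a\phi_{k,r}=|a|^k\phi_{k,a(r)}, \tag{6}$$
$$M_cT_{(s,t)}f=c_t\,T_{(s',t')}M_{c_s/c_t}f,\qquad s':=\frac{sc}{c_s},\quad t':=\frac{tc}{c_t}. \tag{7}$$

*Proof.* Equality (4) follows from the definitions. For (5) and (6), use $(x_s/x_t)_r=x_{a(r)}/x_t$ and $x_s/x_t-1=(s-t)(x-1)/x_t$. For (7), use $(cx)_s=c_s\,x_{s'}$. ∎

Equality (6) extends the identity $\chi^k(R_s\|Q)=s^k\chi^k(P\|Q)$ noted in [18, Section V].

## III. Integral Representations and Implications between Orders

The first lemma is the standard separation argument for integral stochastic orders (cf. [15]).

**Lemma 1.** *Let $\mathcal F\subseteq\mathcal C$ and $g\in\mathcal C$. Then $g$ belongs to the closed convex cone generated by $\mathcal F$ if and only if, for all strictly positive pairs $(P,Q)$ and $(P',Q')$,*
$$D_h(P\|Q)\ge D_h(P'\|Q')\ \text{ for all }h\in\mathcal F\quad\Longrightarrow\quad D_g(P\|Q)\ge D_g(P'\|Q').$$

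*Proof.* The functional $h\mapsto D_h(P\|Q)-D_h(P'\|Q')$ is a test. By the Hahn–Banach theorem, it suffices to show that every test is a positive multiple of such a functional.

Write its weights as $m=m_+-m_-$. The two parts have the same mass $q$ and the same first moment $p$, and after scaling $p,q<1$. Put $Q(x)=m_+(x)$ and $P(x)=x\,m_+(x)$ on the support of $m_+$. Add one letter with $Q$-mass $1-q$ and $P$-mass $1-p$. Construct $(P',Q')$ from $m_-$ in the same way. The contributions of the added letters cancel. ∎

Let $\mathcal K_\varepsilon(f)$ be the closed convex cone generated by $\{T_af:|a|\le\varepsilon\}$, and let $\mathcal K(f):=\mathcal K_1(f)$. By (5), these cones are invariant under every $T_a$, and
$$g\in\mathcal K_\delta(f)\quad\Longrightarrow\quad\mathcal K_\varepsilon(g)\subseteq\mathcal K_{\varepsilon\delta}(f). \tag{8}$$

**Lemma 2.** *For $f,g\in\mathcal C$, the order $\succeq_f^\varepsilon$ implies $\succeq_g$ if and only if $g\in\mathcal K_\varepsilon(f)$. Moreover, $f$ is local if and only if $f\in\mathcal K_\varepsilon(f)$ for some $\varepsilon<1$.*

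*Proof.* Suppose that $g\in\mathcal K_\varepsilon(f)$ and $W\succeq_f^\varepsilon V$. For any inputs $P,Q$, we have $\|R_s-R_t\|_1\le2|s-t|$. Hence (4) gives
$$D_{T_af}(PW\|QW)\ge D_{T_af}(PV\|QV),\qquad |a|\le\varepsilon,$$
and Lemma 1 gives the same inequality for $g$.

If $g\notin\mathcal K_\varepsilon(f)$, take pairs violating the implication in Lemma 1. Use them as the rows of binary-input channels, with $(W_1,W_0)=(P,Q)$ and $(V_1,V_0)=(P',Q')$. By (4), $W\succeq_f^\varepsilon V$, whereas $W\succeq_gV$ fails.

The last assertion follows by taking $g=f$ and iterating (8). ∎

**Lemma 3.** *Let $Z$ be a compact metric space. Let $g_z$, $z\in Z$, be convex functions such that $z\mapsto g_z(x)$ is continuous for each $x$ and $\Lambda_L(g_z)\ge\kappa>0$. Let $\mathcal N\subseteq\mathcal C$ be a closed convex cone. The closed convex cone generated by the $g_z$ and $\mathcal N$ consists of the functions*
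$$g=\int_Z g_z\,\mathrm d\nu(z)+r,\qquad r\in\mathcal N,$$
*with $\nu$ a finite positive measure. In every such representation, $\nu(Z)\le\Lambda_L(g)/\kappa$.*

*Proof.* These functions belong to the generated cone, by approximation of $\nu$ with finitely supported measures. Applying $\Lambda_L$ gives the bound on $\nu(Z)$. For a convergent net of such functions, the measures are therefore eventually bounded, and they converge weakly along a subnet. The integrals then converge pointwise. The remainders consequently converge in $\mathcal E$, and their limit belongs to $\mathcal N$. ∎

The main result of this section follows.

**Theorem 1.** *Let $f\in\mathcal C_k$ and $g\in\mathcal C$. Then $\succeq_f$ implies $\succeq_g$ if and only if there is a finite positive measure $\nu$ on $[0,1]^2$ such that, for all strictly positive $P,Q$,*
$$D_g(P\|Q)=\int_{[0,1]^2}\frac{D_f(R_s\|R_t)}{|s-t|^k}\,\mathrm d\nu(s,t). \tag{9}$$
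*On the diagonal, the integrand is defined by continuity. It equals $D_{\phi_{k,t}}(P\|Q)$ times the limit in (2).*

*Proof.* The function $\psi(x):=f(x)/|x-1|^k$ extends to a positive continuous function on $(0,\infty)$. For $a=(s,t)\in S$, let
$$\widehat f_a(x):=\phi_{k,t}(x)\,\psi(x_s/x_t). \tag{10}$$
This is continuous in $a$. It equals $T_af/|a|^k$ off the diagonal and $\psi(1)\phi_{k,t}$ on it. Also, $\Lambda_2(\widehat f_a)$ is positive and continuous, hence bounded away from zero. Lemma 3 with $\mathcal N=\{0\}$ gives
$$\mathcal K_\varepsilon(f)=\left\{\int_{|a|\le\varepsilon}\widehat f_a\,\mathrm d\nu(a):\ \nu\text{ finite and positive}\right\}. \tag{11}$$
If $\succeq_f$ implies $\succeq_g$, then Lemma 2, (11) and (4) yield (9). Conversely, (9) gives the implication, because channels commute with taking mixtures. ∎

**Corollary 1.** *Every non-zero $f\in\mathcal L_k$ has $\mathcal K(f)=\mathcal L_k$, and hence gives the same order as the $\chi^k$ divergence. For an arbitrary convex $g$:*

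*a) the less noisy order implies $\succeq_g$ if and only if $g$ is operator convex;*

*b) $\succeq_g$ is the less noisy order if and only if $g$ is operator convex and not affine.*

*Proof.* Measures on the diagonal in (11) give $\mathcal L_k\subseteq\mathcal K(f)$. If $f$ is given by (3), then (6) yields
$$\widehat f_a=\int\phi_{k,a(r)}\,\mathrm d\rho(r), \tag{12}$$
and (11) gives the opposite inclusion. For a) and b), apply this to the operator convex function $x\log x$, and use Proposition 1 and Lemma 2. ∎

**Remark 1.** The "if" parts of a) and b) are due to Makur and Zheng [13]. The converse is analogous to Donoghue's characterization of exact interpolation functions for quadratic norms [7].

**Example 1.** For $-1<\alpha<\beta$,
$$D_{f_\alpha}(P\|Q)=\frac1{B(\beta-\alpha,\alpha+1)}\int_0^1t^{\beta-\alpha-1}(1-t)^{\alpha}\,\frac{D_{f_\beta}(P\|R_t)}{(1-t)^2}\,\mathrm dt. \tag{13}$$
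Indeed, $(T_{(1,t)}f_\beta)''(x)=(1-t)^2x^{\beta-2}x_t^{-\beta-1}$. The generators of the two sides have equal second derivatives, since
$$\int_0^1t^{p-1}(1-t)^{q-1}x_t^{-p-q}\,\mathrm dt=B(p,q)\,x^{-p},\qquad p,q>0.$$
Thus $\succeq_\beta$ implies $\succeq_\alpha$. The case $(\alpha,\beta)=(1,2)$ of (13) appears in [16].

Taking $\beta=2$ and using $f_{-1}=f_2^*$ recovers $f_\alpha\in\mathcal L_2$ for $\alpha\in[-1,2]$. For $\alpha>2$ we have $f_\alpha\notin\mathcal L_2$, since members of $\mathcal L_2$ are $O(x^2)$ at infinity.

## IV. Local Behavior and Rigidity

Apart from the identity and conjugation, every $T_a$ moves the two distributions strictly closer. If $f$ could be recovered from such contracted copies of itself, iteration would recover it from arbitrarily close pairs. We now make this precise for every non-zero $f\in\mathcal C$.

Let $\mathcal J(f)$ be the set of sums of convergent series $\sum_nh_n$ whose terms lie in $\bigcup_{\varepsilon<1}\mathcal K_\varepsilon(f)$. It is a convex subcone of $\mathcal K(f)$, invariant under conjugation. By (8), $\mathcal J(g)\subseteq\mathcal J(f)$ whenever $g\in\mathcal K(f)$. For a finite positive measure $\nu$ on $S$ and $g\in\mathcal C$, write $T_\nu g:=\int T_ag\,\mathrm d\nu(a)$.

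**Lemma 4.** *Let $f\in\mathcal C$ be non-zero.*

*a) Every $g\in\mathcal K(f)$ can be written as $g=b_1f+b_2f^*+h$, with $b_1,b_2\ge0$ and $h\in\mathcal J(f)$.*

*b) Suppose that $f$ is not local. If $f$ or $f^*$ equals $g+h$, with $g\in\mathcal K(f)$ and $h\in\mathcal J(f)$, then $h=0$.*

*Proof.* Choose $L$ such that $\Lambda:=\Lambda_L$ is positive at $f$. Since $\Lambda(f^*)=\Lambda(f)$, continuity gives $\varepsilon_0<1$ such that $\Lambda(T_af)\ge\frac12\Lambda(f)$ for $|a|\ge\varepsilon_0$. By Lemma 3, every $g\in\mathcal K(f)$ has the form
$$g=T_\nu f+r,\qquad r\in\mathcal K_{\varepsilon_0}(f),\qquad \nu(S)\le\frac{2\Lambda(g)}{\Lambda(f)}. \tag{14}$$

a) Separate the masses of $\nu$ at the two points with $|a|=1$. Split the rest of the integral over the sets $\{1-\frac1n\le|a|<1-\frac1{n+1}\}$, $n\ge1$.

b) By conjugation, we may assume that $f=g+h$. Suppose that $h\ne0$. Applying a) to $g$ gives
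$$f=b_1f+b_2f^*+\widetilde h,\qquad 0\ne\widetilde h=\sum_nh_n\in\mathcal J(f).$$
Adding the conjugate equality yields $(1-b_1-b_2)(f+f^*)=\widetilde h+\widetilde h^*$. Both $f+f^*$ and $\widetilde h+\widetilde h^*$ are non-zero elements of $\mathcal C$, so $b_1+b_2<1$.

The tail $\sum_{n>N}h_n$ belongs to $\mathcal K(f)$, and its value under $\Lambda$ tends to zero. For large $N$, (14) therefore represents it with $\nu(S)<1-b_1-b_2$. The first $N$ terms and the remainder in (14) lie in a single cone $\mathcal K_\delta(f)$ with $\delta<1$. Adding atoms of masses $b_1$ and $b_2$ to $\nu$, we obtain
$$f=T_\mu f+r,\qquad \mu(S)<1,\qquad r\in\mathcal K_\delta(f).$$
Iteration gives
$$f=T_\mu^nf+\sum_{j=0}^{n-1}T_\mu^jr. \tag{15}$$
The sum belongs to $\mathcal K_\delta(f)$. By (5), $T_\mu^nf$ is an integral of the functions $T_af$ against a measure of mass $\mu(S)^n$. It tends to zero pointwise, because $T_af(x)$ is bounded in $a$ for each $x$. Hence $f\in\mathcal K_\delta(f)$, and Lemma 2 shows that $f$ is local. This is a contradiction. ∎

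**Theorem 2.** *Let $f,g\in\mathcal C$ give the same order, with $f\ne0$. If $f$ is not local, then $g=cf$ or $g=cf^*$ for some $c>0$.*

*Proof.* By Lemma 2, $\mathcal K(f)=\mathcal K(g)$, and in particular $g\ne0$. Lemma 4a) gives
$$g=b_1f+b_2f^*+h,\qquad f=b_1'g+b_2'g^*+h',$$
with $h\in\mathcal J(f)$ and $h'\in\mathcal J(g)\subseteq\mathcal J(f)$. By Lemma 4b), $h'=0$, and so $b_1'+b_2'>0$. Substitute the first equality into the second and apply Lemma 4b) again. This gives $b_1'h+b_2'h^*=0$, and hence $h=0$.

Thus $\{f,f^*\}$ and $\{g,g^*\}$ generate the same convex cone. This cone is either a ray or a two-dimensional cone whose edges are spanned by $f$ and $f^*$, and likewise by $g$ and $g^*$. The conclusion follows. ∎

For regular $f$, the local case can be described explicitly.

**Theorem 3.** *A regular $f$ is local if and only if it belongs to some $\mathcal L_k$. Consequently, a regular $f$ and an arbitrary $g\in\mathcal C$ give the same order if and only if one of the following holds:*

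*a) $g=cf$ or $g=cf^*$ for some $c>0$;*

*b) $f$ and $g$ are non-zero members of the same cone $\mathcal L_k$.*

*For locally quadratic $f$, case b) means that both functions are operator convex and that the order is the less noisy order.*

*Proof.* Let $f\in\mathcal C_k$ be local. By (11), for every $\varepsilon$ it is an integral of $\widehat f_a$ over $|a|\le\varepsilon$. Lemma 3 bounds the masses uniformly. A weak limit point of the measures as $\varepsilon\downarrow0$ is supported on the diagonal, so $f\in\mathcal L_k$. Conversely, (11) shows that a non-zero $f\in\mathcal L_k$ belongs to every $\mathcal K_\varepsilon(f)$.

Now let $f\ne0$ be affine near 1, and choose $L$ with $\Lambda_L(f)>0$. For $x\in[1/L,L]$, we have $|x_s/x_t-1|\le L|s-t|$. Hence $\Lambda_L$ vanishes on $\mathcal K_\varepsilon(f)$ for small $\varepsilon$, and $f$ is not local.

The classification follows from Theorem 2, Lemma 2 and Corollary 1. ∎

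**Example 2.** Regularity cannot be omitted from Theorem 3. Let
$$f(x)=\sum_{n\ge1}\frac1{n!}\left(x-1-\frac1{n!}\right)^+.$$
Fix $\gamma>1$ and put $s_n=1/((\gamma-1)\,n!)$. Then
$$\frac{n!}{s_n}\,T_{(s_n,0)}f(x)=\sum_{j\ge1}\frac{n!}{j!}\left(x-1-(\gamma-1)\frac{n!}{j!}\right)^+\longrightarrow(x-\gamma)^+.$$
Indeed, for fixed $x$ the terms with $j<n$ eventually vanish, and the sum over $j>n$ tends to zero. These limits and their conjugates generate $\mathcal C$ as a closed cone, by piecewise linear interpolation. Thus $\mathcal K_\varepsilon(f)=\mathcal C$ for every $\varepsilon$.

This $f$ is local, and its order implies the order of every convex function. By Blackwell's theorem [3], this single divergence characterizes degradation of binary-input channels.

## V. Tensorization

An order *tensorizes* if $W\succeq V$ and $W'\succeq V'$ imply $W\otimes W'\succeq V\otimes V'$. The inputs of a product channel may be correlated. By transitivity, it is equivalent to require that $W\succeq V$ imply $W\otimes U\succeq V\otimes U$ for every channel $U$.

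**Lemma 5.** *For $f\in\mathcal C$, the order $\succeq_f$ tensorizes if and only if $M_cf\in\mathcal K(f)$ for all $c>0$.*

*Proof.* Let $P,Q$ be inputs of $W\otimes U$. Let $p_u,q_u$ be the corresponding probabilities that $U$ outputs $u$, and let $P^u,Q^u$ be the conditional distributions of the first input given this output. Then
$$D_f\bigl(P(W\otimes U)\,\|\,Q(W\otimes U)\bigr)=\sum_uq_u\,D_{M_{p_u/q_u}f}(P^uW\|Q^uW). \tag{16}$$
Sufficiency follows from Lemma 2.

For necessity, let $W\succeq_fV$ have binary input, and choose $0<\theta<\min\{1,1/c\}$. Put
$$P(1,1)=\theta c,\quad P(0,0)=1-\theta c,\qquad Q(0,1)=\theta,\quad Q(0,0)=1-\theta.$$
Let $U$ tend to the noiseless binary channel. Then (16) tends to $\theta D_{M_cf}(W_1\|W_0)$ plus a constant independent of $W$. Hence $D_{M_cf}(W_1\|W_0)\ge D_{M_cf}(V_1\|V_0)$. Lemma 1 and (4) give $M_cf\in\mathcal K(f)$. ∎

**Lemma 6.** *Let $f\in\mathcal C$ be non-zero, and suppose that $M_cf\in\mathcal K(f)$ for all $c>0$. Then $f$ is local or is a positive multiple of some $f_\alpha$.*

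*Proof.* By (7), $M_c\mathcal K(f)\subseteq\mathcal K(f)$. The map $s\mapsto s'$ in (7) is an increasing homeomorphism of $[0,1]$. By compactness, for each $\varepsilon<1$ there is $\varepsilon'<1$ such that $|s-t|\le\varepsilon$ implies $|s'-t'|\le\varepsilon'$. Thus $M_c\mathcal K_\varepsilon(f)\subseteq\mathcal K_{\varepsilon'}(f)$, and so $M_c\mathcal J(f)\subseteq\mathcal J(f)$.

Suppose that $f$ is not local. For $g\in\{f,f^*\}$, write $M_cg=b_1f+b_2f^*+h$ as in Lemma 4a). Then
$$g=M_{1/c}(b_1f+b_2f^*)+M_{1/c}h,$$
and Lemma 4b) forces $h=0$.

Every $M_c$ is therefore an automorphism of the cone generated by $f$ and $f^*$, and permutes its at most two edges. Since $M_c=M_{\sqrt c}^2$, it fixes each edge. Hence $M_cf=\lambda(c)f$ with $\lambda(c)>0$. The function $\lambda$ is multiplicative, and it is continuous, as seen by applying a test that does not vanish at $f$. So $\lambda(c)=c^\alpha$ for some $\alpha\in\mathbb R$.

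Let $\sigma$ be the second derivative of $f$, regarded as a measure. We have shown that $\sigma(cA)=c^{\alpha-1}\sigma(A)$ for all Borel sets $A$. Thus $x^{1-\alpha}\sigma(\mathrm dx)$ is a Haar measure of the multiplicative group, and $\sigma$ is a positive multiple of $x^{\alpha-2}\,\mathrm dx$. ∎

**Theorem 4.** *For regular $f$, the order $\succeq_f$ tensorizes if and only if $f$ is operator convex or is a positive multiple of some $f_\alpha$.*

*The resulting orders are exactly $\succeq_\alpha$, $\alpha\in[2,\infty)$. The order $\succeq_2$ is the less noisy order, and $\succeq_\beta$ is strictly stronger than $\succeq_\alpha$ for $\beta>\alpha\ge2$.*

*Proof.* Since $M_cf_\alpha=c^\alpha f_\alpha$, every $\succeq_\alpha$ tensorizes by Lemma 5. By Corollary 1, this also covers operator convex $f$.

Conversely, suppose that $\succeq_f$ tensorizes and that $f$ is not a multiple of a power. Lemmas 5 and 6 and Theorem 3 give $f\in\mathcal L_k$ for some $k$, and $M_2f\in\mathcal K(f)=\mathcal L_k$. This excludes $k=1$, since $\mathcal L_1$ is the ray through $|x-1|$. If $k>1$, then for $x\ne1$,
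$$\phi_{k,t}''(x)=k(k-1)\,|x-1|^{k-2}x_t^{-k-1}>0.$$
Hence $f''(2)>0$, and $M_2f$ belongs to both $\mathcal C_2$ and $\mathcal C_k$. Therefore $k=2$, and $f$ is operator convex.

The list of orders and the implications between them follow from Example 1 and $f_\alpha^*=f_{1-\alpha}$. They are distinct by Theorem 3, since $f_\beta\notin\mathcal L_2$ for $\beta>2$. ∎

The order in Example 2 tensorizes by Lemma 5, so regularity is needed here as well.

The next result shows that the same chain controls divergences whose own order does not tensorize.

**Theorem 5.** *Let $f\in\mathcal C_2$, and suppose that the limits*
$$\beta_1=\lim_{x\to\infty}\frac{\log f(x)}{\log x},\qquad \beta_2=\lim_{x\to\infty}\frac{\log f^*(x)}{\log x}$$
*exist and are finite. Put $\alpha=\max\{2,\beta_1,\beta_2\}$. For channels $W,V$, let $\eta_n$ be the least non-negative constant such that*
$$D_f(PV^{\otimes n}\|QV^{\otimes n})\le\eta_n\,D_f(PW^{\otimes n}\|QW^{\otimes n})$$
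*for all distributions $P,Q$ on blocks of length $n$, with $\eta_n=\infty$ if there is none. If $W\succeq_\alpha V$, then $\eta_n\le e^{o(n)}$. Otherwise, $\liminf_n\frac1n\log\eta_n>0$.*

*Proof.* Convexity gives $\beta_1,\beta_2\ge1$. If $\kappa$ is the smallest entry of $W$ and $V$, all output likelihood ratios lie in $[\kappa^n,\kappa^{-n}]$.

Suppose that $W\succeq_\alpha V$. By (13), $g:=f_{\beta_1}+f_{\beta_2}^*$ belongs to $\mathcal K(f_\alpha)$. Theorem 4 therefore gives $W^{\otimes n}\succeq_gV^{\otimes n}$. The ratio $f/g$ extends to a positive continuous function. Since $f_\beta^*$ grows linearly for $\beta\ge1$, we have $\log(f/g)=o(|\log x|)$ at zero and at infinity. Hence $f/g=e^{o(n)}$ uniformly on $[\kappa^n,\kappa^{-n}]$, and $\eta_n\le e^{o(n)}$.

Suppose next that $W$ is not less noisy than $V$. Choose $P,Q$ with $\chi^2(PV\|QV)>\chi^2(PW\|QW)$, where $Q$ may be taken strictly positive by continuity. For small $\delta$, use the inputs $Q^{\otimes n}+\delta(P-Q)^{\otimes n}$ and $Q^{\otimes n}$. Their $\chi^2$ divergence at the output of $W^{\otimes n}$ is $\delta^2\chi^2(PW\|QW)^n$, and likewise for $V$. Letting $\delta\downarrow0$ and using (2) gives
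$$\eta_n\ge\left(\frac{\chi^2(PV\|QV)}{\chi^2(PW\|QW)}\right)^n.$$

In the remaining case, $\alpha>2$ and $W\succeq_\alpha V$ fails. Conjugating $f$ does not change $\eta_n$, so assume that $\alpha=\beta_1$. Choose $P,Q$ such that $A_V>A_W\ge1$, where
$$A_W:=\sum_y(PW)(y)^\alpha\,(QW)(y)^{1-\alpha}.$$
Use the inputs $\frac12(P^{\otimes n}+Q^{\otimes n})$ and $Q^{\otimes n}$. The likelihood ratios now lie in $[\frac12,\kappa^{-n}]$, where $f/f_\alpha=e^{o(n)}$ uniformly. At the output of $W^{\otimes n}$, the quantity $\alpha(\alpha-1)D_{f_\alpha}$ is at most $A_W^n$. At the output of $V^{\otimes n}$, it is at least $2^{-\alpha}A_V^n-1$. Hence $\eta_n\ge(A_V/A_W)^ne^{-o(n)}$. ∎

**Example 3.** The function $f(x)=\sqrt{1+x^2}-(1+x)/\sqrt2$ gives a bounded, symmetric, locally quadratic divergence. It is not in $\mathcal L_2$, because it has no analytic extension to $\mathbb C\setminus(-\infty,0]$. By Theorems 3 and 4, its order determines it up to scaling and does not tensorize. By Theorem 5, its comparison on long blocks is nevertheless decided by the less noisy order.

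### The More Capable Order

The *$f$-information* of a channel $W$ with input $P$ is
$$I_f(P,W):=\sum_iP(i)\,D_f(W_i\|PW).$$
Write $W\trianglerighteq_fV$ if $I_f(P,W)\ge I_f(P,V)$ for all $P$. For channels with the same input alphabet, let $(W,U)$ be the channel with rows $W_i\times U_i$. It provides an additional observation of the same input. The condition $f(0):=\lim_{x\downarrow0}f(x)<\infty$ below says that the $f$-information of a noiseless channel is finite.

**Theorem 6.** *Let $f\in\mathcal C_2$ with $f(0)<\infty$. The following are equivalent:*

*a) the order $\trianglerighteq_f$ tensorizes;*

*b) $W\trianglerighteq_fV$ implies $(W,U)\trianglerighteq_f(V,U)$ for every channel $U$ with the same input alphabet;*

*c) $I_f$ is a positive multiple of Shannon's mutual information.*

*Proof.* See the Appendix. ∎

**Remark 2.** The assumption $f(0)<\infty$ cannot be dropped. For $f(x)=(x-1)\log x$, which gives Jeffreys' divergence $J$, direct expansion yields (cf. [2])
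$$I_f(P,W)=\tfrac12\sum_{i,j}P(i)P(j)\,J(W_i\|W_j).$$
Thus $W\trianglerighteq_fV$ if and only if $J(W_i\|W_j)\ge J(V_i\|V_j)$ for all $i,j$. This order tensorizes because $J$ is additive.

## Appendix: Proof of Theorem 6

The implication c) ⇒ a) is known. For $W\otimes U$, with inputs $X_1,X_2$ and outputs $Y_1,Y_2$,
$$I(X_1,X_2;Y_1,Y_2)=I(X_2;Y_2)+I(X_1;Y_1|Y_2),$$
and the more capable order applies conditionally on each value of $Y_2$. The implication a) ⇒ b) follows by making the two inputs equal. We prove b) ⇒ c) in three steps.

**Step 1: A cone invariant under dilations.** Scale $f$ so that the limit in (2) is 1. With the notation (10), let
$$j_\pi:=(1-\pi)\,\widehat f_{(1,\pi)}+\pi\,\widehat f_{(0,\pi)},\qquad\pi\in[0,1].$$
Then $j_0=f$. For a binary input with $P(1)=\pi$, (4) gives
$$I_f(P,W)=\pi(1-\pi)\,D_{j_\pi}(W_1\|W_0). \tag{17}$$
Let $\mathcal M\subseteq\mathcal K(f)$ be the closed convex cone generated by the $j_\pi$ with $0<\pi<1$. By continuity and Lemma 3, it consists of the integrals $\int_{[0,1]}j_\pi\,\mathrm d\nu(\pi)$.

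Fix $0<\pi<1$. Assumption b), (17) and Lemma 1 show that, for every binary-input channel $U$, the function
$$x\mapsto\sum_uU_0(u)\,j_\pi\!\left(\frac{U_1(u)}{U_0(u)}\,x\right) \tag{18}$$
belongs to $\mathcal M$. Given $c>0$, fix a small $\theta>0$ and take
$$U_1=(\theta c,\ 1-\theta c-\varepsilon,\ \varepsilon),\qquad U_0=(\theta,\ \varepsilon,\ 1-\theta-\varepsilon).$$
Since $f(0)<\infty$, both $\lim_{x\downarrow0}j_\pi(x)$ and $\lim_{x\to\infty}j_\pi(x)/x$ are finite. As $\varepsilon\downarrow0$, (18) therefore tends to $\theta j_\pi(cx)$ plus an affine function.

It follows that $M_c\mathcal M=\mathcal M$ for every $c>0$. In particular, $M_cf\in\mathcal K(f)$. By Lemma 6 and Theorem 3, $f$ is a multiple of a power or belongs to $\mathcal L_2$.

**Step 2: The function $f$ is a multiple of a power.** Suppose that $f\in\mathcal L_2$, so that $\mathcal M\subseteq\mathcal L_2$. For a non-zero $g=\int\phi_{2,t}\,\mathrm d\rho(t)$, let
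$$\tau(g):=-\frac{g'''(1)}{3g''(1)}=\frac{\int t\,\mathrm d\rho(t)}{\rho([0,1])}.$$
Since $f$ is smooth and $f''>0$, the quantity
$$\tau_c:=\tau(M_cf)=-\frac{c\,f'''(c)}{3f''(c)}$$
is continuous in $c$. It suffices to show that it is constant.

By (12), $\tau(\widehat f_{(s,t)})=t+(s-t)\tau_1$. Every $\widehat f_a$ has second derivative 2 at 1. Consequently, for each probability measure $\nu$ on $[0,1]$,
$$\tau\!\left(\int j_\pi\,\mathrm d\nu(\pi)\right)=\tau_1+(1-2\tau_1)\int\pi\,\mathrm d\nu(\pi). \tag{19}$$
If $\tau_1=\frac12$, then (19) and $M_cf\in\mathcal M$ give $\tau_c=\frac12$ for all $c$.

Suppose that $\tau_1\ne\frac12$. By (19), every measure representing $f$ is concentrated at $\pi=0$. Hence $f$ spans an extreme ray of $\mathcal M$. So does $M_cf$, because $M_c$ is an automorphism of $\mathcal M$.

Every extreme ray of $\mathcal M$ contains some $j_\pi$. To see this, restrict a representing measure to shrinking neighborhoods of a point of its support. The normalized integrals stay on the ray and converge to the corresponding $j_\pi$.

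Thus $M_cf$ is proportional to some $j_\pi$, and by (19) the value $\tau_c$ determines $\pi$. If $\tau_c=\tau_{c'}$, then $M_cf$ and $M_{c'}f$ are proportional, and so $\tau_{cx}=\tau_{c'x}$ for all $x>0$.

By (19), the continuous function $c\mapsto\tau_c$ has a global extremum at $c=1$. It is therefore not injective on any neighborhood of 1. As a function of $\log c$, it has arbitrarily small positive periods, and hence it is constant.

**Step 3: The exponent is 1.** After rescaling, $f=f_\alpha$, and $\alpha>0$ because $f(0)<\infty$. For a real vector $v$ indexed by the input alphabet and for small $\delta$, let $B_{\delta v}$ be the binary-output channel with rows $\frac12(1+\delta v_i,\,1-\delta v_i)$. By (2),
$$I_f(P,B_{\delta v})=\bigl(\tfrac12+o(1)\bigr)\,\delta^2\operatorname{Var}_P(v),$$
where the $o(1)$ term is uniform in $P$.

Take $v^\pm=e_1\pm e_2$, with $e_1,e_2$ the indicators of two input letters. Then
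$$\operatorname{Var}_P(v^-)-\operatorname{Var}_P(v^+)=4P(1)P(2)\ge0.$$
Hence, for every $\theta>1$ and all sufficiently small $\delta$,
$$B_{\theta\delta v^-}\trianglerighteq_fB_{\delta v^+}. \tag{20}$$

Fix a strictly positive $P$ and a channel $U$. Put $m=PU$, $r_{iu}=U_i(u)/m(u)$ and $\bar v_u=\sum_iP(i)r_{iu}v_i$. The output distribution of $(B_{\delta v},U)$ has masses $\frac12m(u)(1\pm\delta\bar v_u)$. Taylor expansion gives
$$I_f\bigl(P,(B_{\delta v},U)\bigr)=I_f(P,U)+\tfrac12\delta^2G(v)+o(\delta^2),$$
where
$$G(v):=\sum_{i,u}P(i)\,m(u)\,r_{iu}^\alpha\,(v_i-\bar v_u)^2.$$
Apply b) to (20), let $\delta\downarrow0$, and then let $\theta\downarrow1$. This yields $G(v^+)\le G(v^-)$. When $U_1=U_2$, expanding this inequality and dividing by $4P(1)P(2)$ gives
$$\sum_um(u)\,r_{1u}^2\sum_iP(i)\,r_{iu}^\alpha\ \le\ 2\sum_um(u)\,r_{1u}^{1+\alpha}. \tag{21}$$
By continuity, (21) also holds when $P$ has zero entries.

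If $\alpha>1$, let $P$ be uniform on $N$ letters other than 1 and 2. Let the rows of $U$ at these letters approach the $N$ point masses on an output alphabet of size $N$, and put $U_1=U_2=m$. Then (21) gives $N^{\alpha-1}\le2$, which fails for large $N$.

If $\alpha<1$, let $P$ be the point mass at a third letter whose row is uniform on $N$ outputs, and let $U_1=U_2$ approach a point mass. Then (21) gives $N\le2N^\alpha$, which also fails for large $N$.

Therefore $\alpha=1$, and $I_f$ is Shannon's mutual information. ∎
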